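# The Expressivity Barrier, Relocated: Exactly Verifiable ReLU Networks and What They Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions a ReLU network can express if a tractable convex relaxation must return its exact output range on every input box. Under the standard triangle relaxation even the maximum of two numbers is out of reach, and the only general positive result convexifies entire layers, which is NP-hard. We show that the single-neuron relaxation of Tjandraatmadja et al. removes the restriction: every continuous piecewise linear function is computed by one network on which this relaxation is exact for all boxes at once. Using the facets of the relaxation, we then show that the barrier returns as a matter of size. For the Lovász extension of a monotone Boolean function, the smallest exactly verifiable network is polynomially related to the smallest monotone circuit. Hence, without complexity assumptions, some networks of polynomial size have exactly verifiable equivalents only of exponential size. We also show that the maximum of $m$ numbers needs exactly $2\lceil\log_2 m\rceil-1$ hidden layers, and we prove a size–depth trade-off that holds even for approximate bounds and multi-neuron relaxations.

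## 1 Introduction

A central goal of certified machine learning is to build networks that are both accurate and provably robust. Exact verification is NP-hard [11], so scalable verifiers bound the output over a *convex relaxation* of the network, and these bounds can be loose [19]. The looseness depends on the network, and many networks compute the same function. Baader et al. [3] therefore asked whether the *expressivity* of ReLU networks under convex relaxations is fundamentally limited. Can every continuous piecewise linear (CPWL) function be encoded so that a relaxation finds its exact range on every box?

For tractable relaxations, the known answers are approximate or negative. Interval arithmetic succeeds up to any fixed additive error [2, 23], but it is not exact on any network computing $|x|$ [13]. The *$\Delta$-relaxation* [5] handles convex or monotone functions of one variable, but it is not exact on any network computing $\max\{x_1,x_2\}$ [3]. Recently, Mao et al. [12] recovered full expressivity by taking the joint convex hull of each layer, at the price of tractability. The required network size is also poorly understood. The hardness result of Wang et al. [23] is conditional, and it does not apply to functions whose range is easy to compute.

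In this paper we settle the expressivity question using the relaxation of Tjandraatmadja et al. [22], which builds on [1]. It convexifies one neuron over the box of its inputs, rather than over the interval of its pre-activation value. It was designed to tighten bounds for a given network. We show that it also changes which functions admit exact bounds at all.

We make the following contributions.

1. We prove that every CPWL function has a network on which this relaxation is exact for all boxes, and more generally for all polytopes with prescribed facet normals. For boxes in fixed dimension, the size is polynomial in the number of pieces.
2. We prove unconditional bounds on the cost of such networks.
   - (a) For Lovász extensions of monotone Boolean functions, the optimal size equals monotone circuit size up to a polynomial. This separates ordinary and exactly verifiable networks exponentially.
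   - (b) We determine the optimal depth for the maximum function.
3. We show that for shallow networks an exponential separation persists when the bounds may have an error proportional to the radius and many neurons are relaxed jointly.

## 2 Exact verification via linear optimization

We use the network model of [22]. There are $N$ neurons, the first $m$ of which are the inputs $z_{1:m}=x$. With $\sigma(v)=\max\{0,v\}$, the other neurons and the output are

$$\hat z_i=\sum_{j<i}w_{i,j}z_j+b_i,\qquad z_i=\sigma(\hat z_i),\qquad y=c_0+\sum_{j\le N}c_jz_j .$$

Inputs have depth $0$. The depth $d(i)$ of any other neuron is one more than the largest depth of a neuron feeding it, and is $1$ if none does. We number the neurons by nondecreasing depth. The network has *size* $N$ and *depth* $D=d(N)$, its number of hidden layers. We write $z(x)$ for the neuron values at $x$.

### 2.1 The $\Delta$-relaxation and its expressivity barrier

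Given bounds on $\hat z_i$, the $\Delta$-relaxation requires $(\hat z_i,z_i)$ to lie in

$$C^i_\Delta=\operatorname{Conv}\{(v,\sigma(v)) : \hat L_i\le v\le \hat U_i\}.$$

For $\max\{x_1,x_2\}=x_2+\sigma(x_1-x_2)$ on $[0,1]^2$, this gives the upper bound $3/2$. By [3], every other encoding also fails on some box.

### 2.2 Our approach: Eliding pre-activation variables in min and max gates

Given bounds on the preceding neurons, the relaxation of [22] uses

$$C^i_{\mathtt{Elide}}=\operatorname{Conv}\{z_{1:i} : L\le z_{1:i-1}\le U,\ z_i=\sigma(\hat z_i)\}.$$

Baader et al. count this among the multi-neuron relaxations, and their impossibility result does not cover it. In the example above it implies $z_3\le 1-x_2$, which gives the exact bound.

For a nonempty polytope $X$, set $R_m=X$. Given $R_{i-1}$, let $[L_j,U_j]$ and $[\hat L_i,\hat U_i]$ be the ranges of $z_j$ and $\hat z_i$ over it, and set

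$$R_i=\{z_{1:i}\in C^i_{\mathtt{Elide}} : z_{1:i-1}\in R_{i-1},\ (\hat z_i,z_i)\in C^i_\Delta\},\qquad R(X)=R_N .$$

This is the relaxation that `OptC2V` [22] reaches when its cut loop runs to completion. Every point of $R_{i-1}$ extends to $R_i$ through $z_i=\sigma(\hat z_i)$. Thus $R(X)$ contains $z(x)$ for all $x\in X$ and projects onto each $R_i$.

A network computing $f$ is *exact on $X$* if the range of $y$ over $R(X)$ is $[\min_X f,\max_X f]$. Exactness on all boxes is the notion of precision in [3]. We also write

$$\operatorname{gap}(X)=\max_{R(X)}y-\max_X f .$$

We need the following description of the hull.

**Fact 1** ([22, Theorem 1]). *Consider a neuron $z_i=\sigma(w\cdot z+b)$ over a box $[L,U]$, with $L<U$ and all $w_h\neq0$. Let $\breve L_h$ and $\breve U_h$ be the endpoints of $[L_h,U_h]$ that minimize and maximize $w_hz_h$. If $w\cdot z+b$ is nonnegative throughout the box, or negative throughout it, the hull is given by the box and $z_i=w\cdot z+b$, or $z_i=0$, respectively. Otherwise it is given by the box, $z_i\ge0$, $z_i\ge w\cdot z+b$, and finitely many inequalities*

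$$z_i\le\sum_h\theta_hw_h(z_h-\breve L_h),\quad\text{where }\ 0\le\theta_h\le1,\quad \sum_h\theta_hw_h(\breve U_h-\breve L_h)=w\cdot\breve U+b. \tag{1}$$

In the notation of [22], $\theta$ equals one on the set $I$ and has at most one other nonzero entry. These inequalities can be separated in linear time [22].

## 3 An exactly verifiable network for every piecewise linear function

Let $A\in\mathbb R^{q\times m}$ be such that $Ax\le0$ only for $x=0$. Let $\mathcal X_A$ be the family of all nonempty polytopes $\{x:Ax\le\eta\}$ with $\eta\in\mathbb R^q$. Boxes are the case $q=2m$. Adding the rows $\{\pm1\}^m$ includes all $\ell_1$-balls and their intersections with boxes.

Our first main result is proved in Appendix A.

**Theorem 1.** *Let $f:\mathbb R^m\to\mathbb R$ be CPWL with $p$ distinct affine pieces. There is a ReLU network that computes $f$ on $\mathbb R^m$ and is exact on every $X\in\mathcal X_A$. It has size at most $m+6(p+q)^{4q(m+1)}$ and depth $O(qm\log(p+q))$.*

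On these networks, a small part of the relaxation already gives the exact bounds.

**Proposition 1.** *For the network of Theorem 1 and any box $X\in\mathcal X_A$, one lower and one upper inequality per neuron imply the exact bounds. They can be selected, and the bounds computed by backward propagation, with a number of arithmetic operations linear in the number of weights.*

Theorem 1 also removes all false negatives from robustness verification.

**Corollary 1.** *For every CPWL logit map $F:\mathbb R^m\to\mathbb R^r$ there is a ReLU network with outputs $y_1,\dots,y_r$ and the same softmax as $F$, with the following property. If $X\in\mathcal X_A$ and $F_i<F_t$ on $X$ for all $i\ne t$, then $\max_{R(X)}(y_i-y_t)=\max_X(F_i-F_t)<0$ for all $i\ne t$.*

Appendix B proves both statements.

**Connections with Mao et al. [12].** Mao et al. encode any CPWL function so that the optimal layerwise relaxation is exact on a given input polytope. Optimizing over that relaxation is NP-hard: it is exact for one hidden layer, so it solves maximum cut on $\sum_{ij\in E}|x_i-x_j|$. They also show that a much weaker relaxation handles the maximum function, which anticipates our gate construction. Theorem 1 covers all CPWL functions and all boxes simultaneously, using only hulls of single neurons with two inputs, in addition to $C_\Delta$.

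## 4 The cost of verifiability

We now ask how large and how deep an exact network must be. The lower bounds allow arbitrary real weights and skip connections. They apply to every verifier whose feasible set contains $R(X)$, including interval arithmetic, the $\Delta$-relaxation, and both algorithms of [22]. All proofs are in Appendix C.

### 4.1 Size: An equivalence with monotone circuits

Let $\varphi:\{0,1\}^m\to\{0,1\}$ be monotone and nonconstant. Its *Lovász extension* is

$$f_\varphi(x)=\max_{P:\,\varphi(P)=1}\ \min_{j:\,P_j=1}x_j,\qquad x\in[0,1]^m .$$

This function is monotone, so two evaluations give its range on any box. It also has a small ordinary network whenever $\varphi$ has a small circuit.

**Proposition 2.** *If $\varphi$ has a circuit of size $s$ and depth $\delta$ with NOT gates and binary AND and OR gates, then $f_\varphi$ is computed by a ReLU network of size $O(m(s+m))$ and depth $O(\delta+\log^2 m)$.*

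Let $\operatorname{mon}(\varphi)$ be the least number of gates in such a circuit without NOT gates. Let $\operatorname{ver}(\varphi)$ be the least size of a network that computes $f_\varphi$ and is exact on all boxes in $[0,1]^m$. Our second main result relates the two.

**Theorem 2.** *We have*

$$\operatorname{mon}(\varphi)^{1/3}\ \le\ \operatorname{ver}(\varphi)\ \le\ m+2\operatorname{mon}(\varphi).$$

*The lower bound holds even if we only require $\operatorname{gap}(X)=0$ on $\ell_\infty$-balls $X\subseteq[0,1]^m$.*

Tardos [21] constructed monotone functions with circuits of polynomial size and $\operatorname{mon}(\varphi)\ge2^{m^{\Omega(1)}}$. Proposition 2 and Theorem 2 therefore give the following.

**Corollary 2.** *There is a constant $c>0$ and, for infinitely many $m$, a monotone function on $[0,1]^m$ that has a ReLU network of size polynomial in $m$, but for which every network that is exact on all boxes has size at least $2^{m^c}$.*

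### 4.2 Depth: The maximum function

Without the exactness requirement, about $\log_5 m$ hidden layers suffice to compute the maximum of $m$ numbers [18], and no lower bound above two is known. With the requirement, we can find the optimal depth.

**Theorem 3.** *Let $m\ge2$. Every network of depth $D$ that computes $\max_j x_j$ on $[0,1]^m$ satisfies*

$$\operatorname{gap}(X)\ge2\epsilon\left(1-2^{\lceil D/2\rceil}/m\right)$$

*on some $\ell_\infty$-ball $X\subseteq[0,1]^m$ of some radius $\epsilon>0$. The least depth of such a network that is exact on all boxes in $[0,1]^m$ is $2\lceil\log_2m\rceil-1$.*

### 4.3 Approximate bounds and multi-neuron relaxations

Finally, we weaken the goal and strengthen the verifier. Fix $k\ge1$ and set $K_0=X$. Let $K_d$ be the set of values for the neurons of depth at most $d$ such that, for *every* group $G$ of at most $k$ neurons of depth $d$,

$$(z_{<d},z_G)\in\operatorname{Conv}\{(z',\sigma(\hat z_G(z'))) : z'\in K_{d-1}\}. \tag{2}$$

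Here $z_{<d}$ collects the neurons of smaller depth. By induction, $K_D\subseteq R(X)$. This relaxation is also at least as tight as the $k$-neuron relaxations of [12, 20]. Let $\operatorname{gap}_k(X)=\max_{K_D}y-\max_Xf$.

**Theorem 4.** *Let $m=\binom{3n}{2}$, and let $\varphi$ indicate whether a graph on $3n$ vertices has a matching with $n$ edges. Then $f_\varphi$ has a network of polynomial size and polylogarithmic depth. However, suppose a network for $f_\varphi$ has $\operatorname{gap}_k(X)\le\epsilon/2$ for every $\epsilon>0$ and every $\ell_\infty$-ball $X\subseteq[0,1]^m$ of radius $\epsilon$. Then*

$$N\ge2^{\Omega(n/(kD))}.$$

**Connections with circuit complexity.** Theorems 1 and 2 have Boolean precedents. Huffman [7] showed that every Boolean function has a hazard-free circuit. Ikenmeyer et al. [8] showed that hazard-free and monotone circuit size agree for monotone functions. Those results concern gate-by-gate evaluation, whereas $R(X)$ solves a linear program over all earlier neurons for every bound. Our main step is to reduce these programs to binary choices using (1). We then apply the rectangle games of Karchmer and Wigderson [10] and Razborov [17], and the reduction of Raz and Wigderson [16].

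**Outlook: What remains open.** Theorem 1 does not cover Euclidean balls or all polytopes at once, and we do not address training. Our lower bounds use balls whose radius depends on the network. We do not know whether the separation in Theorem 4 persists at unrestricted depth.

## A Proof of Theorem 1

### A.1 Definitions and an example

A *lattice circuit* is a circuit of binary min and max gates. Given an interval at each leaf, its *interval evaluation* applies each gate separately to the lower endpoints and to the upper endpoints.

**Example 1.** On $[-1,1]$, the interval evaluation of $|x|=\max\{x,-x\}$ is $[-1,1]$, which is not exact. The redundant expression $\max\{x,-x,0\}$ is exact on every interval. The extra leaf is a minorant of $|x|$ that certifies the minimum on all intervals containing zero. We will show that finitely many minorants always suffice. They play the role of the prime implicants in [7].

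### A.2 The proof

We first show that the relaxation simulates interval evaluation (Lemma 1). We then construct the minorants (Lemma 2), and finally assemble the network.

Consider a lattice circuit whose leaves are neurons. For each gate with arguments $a$ and $b$, append the two neurons

$$r=\sigma(a-b),\qquad v=\sigma(\mu),\qquad\text{where }\mu=\begin{cases}b+r&\text{for a max gate,}\\ a-r&\text{for a min gate.}\end{cases} \tag{3}$$

If $a,b\ge0$, then $v$ is the value of the gate.

**Lemma 1.** *Suppose that on $R(X)$ each leaf lies in a given interval contained in $[0,\infty)$. Then on $R(X)$ each gate has $v=\mu$, and this value lies in the interval assigned to the gate by interval evaluation.*

*Proof.* We use induction over the gates. Consider a max gate whose arguments have intervals $[l',u']$ and $[l'',u'']$. The hull of $r$ is taken over a box in which $a$ and $b$ lie in these intervals, and $\mu=\max\{a,b\}$ on the graph of $r$.

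Suppose $u'\ge u''$, as the other case is symmetric. Let $\chi$ be an affine function that agrees with $\max\{\cdot,u''\}$ at $l'$ and $u'$. By convexity, the linear inequalities

$$\mu\ge a,\qquad\mu\ge b,\qquad\mu\le\chi(a) \tag{4}$$

hold on the graph, and hence on its hull. Since $\chi\le u'$ on $[l',u']$, they give $\max\{l',l''\}\le\mu\le\max\{u',u''\}$. For a min gate, apply the same argument to $-\mu=\max\{-a,-b\}$. In both cases $\mu\ge0$ on $R(X)$, so $C_\Delta$ forces $v=\mu$. ∎

**Lemma 2.** *There is a family $\mathcal G$ of at most $(p+q)^{2q(m+1)}$ concave CPWL functions $g\le f$ such that each $X\in\mathcal X_A$ has some $g\in\mathcal G$ with $\min_Xg=\min_Xf$.*

*Proof.* Let $a_i(x)=\gamma_i\cdot x+\beta_i$, for $i=1,\dots,p$, be the pieces of $f$. By [15] applied to $-f$, there is a finite family $\mathcal S$ of nonempty index sets with $f=\min_{S\in\mathcal S}\max_{i\in S}a_i$. Define

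$$\Lambda=\Big\{(\lambda,\nu)\in\mathbb R^p_{\ge0}\times\mathbb R^q_{\ge0} : \sum_i\lambda_i=1,\ \sum_i\lambda_i\gamma_i+A^\top\nu=0\Big\}.$$

A vertex of $\Lambda$ is determined by its support, which has between $1$ and $m+1$ elements. So there are $V\le(p+q)^{m+1}$ vertices. Fix an order on them.

Let $X=\{x:Ax\le\eta\}$ be nonempty. For each $S\in\mathcal S$, LP duality gives

$$\min_{x\in X}\max_{i\in S}a_i(x)=\max\{\lambda\cdot\beta-\nu\cdot\eta : (\lambda,\nu)\in\Lambda,\ \lambda_i=0\text{ for }i\notin S\}.$$

The maximum is over a face of $\Lambda$, so a vertex attains it. Take the first optimal vertex and set $a_S=\sum_i\lambda_ia_i$. Then $a_S\le\max_{i\in S}a_i$ everywhere, while on $X$ we have

$$a_S(x)=\lambda\cdot\beta-\nu\cdot Ax\ \ge\ \lambda\cdot\beta-\nu\cdot\eta\ \ge\ \min_Xf .$$

Thus $g=\min_Sa_S$ is a concave minorant of $f$ with $\min_Xg=\min_Xf$.

The function $g$ depends on $\eta$ only through the signs of the $H=\binom V2$ differences between the objective values of vertices. These differences are affine in $\eta\in\mathbb R^q$. By the standard bound on the faces of a hyperplane arrangement, they have at most $\sum_{i\le q}2^i\binom Hi\le(2H+1)^q\le V^{2q}$ sign patterns. ∎

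*Proof of Theorem 1.* Take $\mathcal G$ from Lemma 2. Applying the lemma to $-f$ gives a corresponding family $\mathcal H$ of convex majorants of $f$. For $g\in\mathcal G$ and $h\in\mathcal H$ we have $g\le h$. Separating the hypograph of $g$ from the epigraph of $h$ yields an affine function $a_{g,h}$ with $g\le a_{g,h}\le h$. (Two-index families of this kind appear in [6].) Define

$$\Phi(x)=\max_{g\in\mathcal G}\ \min_{h\in\mathcal H}\ a_{g,h}(x),$$

implemented with balanced binary trees.

Fix $X\in\mathcal X_A$, and choose $g^*\in\mathcal G$ and $h^*\in\mathcal H$ with $\min_Xg^*=\min_Xf$ and $\max_Xh^*=\max_Xf$. Give each leaf its range on $X$. The interval evaluation $[l,u]$ of $\Phi$ satisfies

$$l\ge\min_h\min_Xa_{g^*,h}\ge\min_Xg^*=\min_Xf,\qquad u\le\max_g\max_Xa_{g,h^*}\le\max_Xh^*=\max_Xf. \tag{5}$$

Every singleton $\{x\}$ belongs to $\mathcal X_A$, by taking $\eta=Ax$. For a singleton we have $l=u=\Phi(x)$, so (5) shows that $\Phi=f$.

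To obtain nonnegative leaves, we build two copies of the circuit using (3). The first has leaves $\sigma(a_{g,h})$ and root $v^+$. The second has leaves $\sigma(-a_{g,h})$, has min and max exchanged, and has root $v^-$. Since $\sigma$ commutes with min and max, the roots compute $\sigma(f)$ and $\sigma(-f)$. So $y=v^+-v^-$ computes $f$.

On $R(X)$, the constraint $C_\Delta$ confines each leaf to its true range. Lemma 1 then gives $v^+\in[\sigma(l),\sigma(u)]$ and $v^-\in[\sigma(-u),\sigma(-l)]$, and hence $y\in[l,u]$. Since $R(X)$ contains every $z(x)$ with $x\in X$, (5) proves exactness.

Each copy has fewer than $3|\mathcal G||\mathcal H|$ neurons and depth $O(1+\log(|\mathcal G||\mathcal H|))$, which gives the stated bounds. ∎

## B Proofs of other results from Section 3

*Proof of Proposition 1.* Compute the range of each $a_{g,h}$ on the box and perform interval evaluation. Then select inequalities as follows.

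- At a leaf of constant sign, keep its linear equation. At any other leaf, keep nonnegativity and the upper inequality of $C_\Delta$.
- At a max gate, keep the upper inequality of (4) and the lower inequality for the argument with the larger lower endpoint. These are one upper and one lower bound on $r$. Min gates are symmetric.
- At every gate, keep $v=\mu$.

These are the only inequalities needed for the bounds in Appendix A. A backward pass optimizes over such a system in linear time [22, Section 4.1]. ∎

*Proof of Corollary 1.* Apply Theorem 1 to each $f_i=F_i-\max_jF_j$ and place the networks side by side. Subtracting a common function leaves the softmax unchanged. Under the hypothesis, $f_t=0$ and $f_i=F_i-F_t$ on $X$. Exactness gives $y_t=0$ on $R(X)$ and $\max_{R(X)}y_i=\max_X(F_i-F_t)$. ∎

## C Proofs of results from Section 4

### C.1 Moving along the diagonal

Every function in Section 4 satisfies $f(t\mathbf 1)=t$. Fix a network computing such a function on $[0,1]^m$. As in [3], we study it locally.

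Each $\tau\mapsto\hat z_i(\tau\mathbf 1)$ is piecewise linear. We can therefore choose $t\in(0,1)$ near which each of these functions is affine, and either identically zero or never zero. Call neuron $i$ *critical* if it is identically zero there. Let $\alpha_j$ be the derivative of $z_j(\tau\mathbf 1)$ at $\tau=t$.

The *rate* of an affine function $e(z)=a\cdot z+\beta$ is $-a\cdot\alpha$, the speed at which it decreases along $\alpha$. For a critical neuron, both $z_i$ and $\hat z_i$ have rate zero.

Choose $\epsilon>0$ with $[t-2\epsilon,t+2\epsilon]\subseteq[0,1]$. For $P,Q\in\{0,1\}^m$, define

$$x_P=t\mathbf 1-\epsilon(\mathbf 1-P),\qquad X_Q=\prod_{j=1}^m\,[\,t+\epsilon Q_j-2\epsilon,\ t+\epsilon Q_j\,].$$

Each $X_Q$ is a ball of radius $\epsilon$. It contains $[t-\epsilon,t]^m$, and hence every $x_P$.

The bounds $[L_j,U_j]$ for $X_Q$ lie within those of interval arithmetic, which shrink to $z_j(t\mathbf 1)$ as $\epsilon\to0$. We take $\epsilon$ so small that, for every $Q$, each noncritical $\hat z_i$ has constant sign on the whole box $[L,U]$. Such a neuron then contributes only the equation $z_i-\hat z_i=0$ or $z_i=0$, which has rate zero.

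Regard the output as node $N+1$, with $z_{N+1}=\hat z_{N+1}=y$, $\alpha_{N+1}=1$ and depth $D+1$. Call node $j$ *moving* if $\alpha_j\ne0$. For fixed $Q$, define the *slack* of a moving node at $x\in X_Q$ by

$$s_j(x)=E_j(Q)-\frac{z_j(x)}{\alpha_j}\ \ge0,\qquad\text{where }E_j(Q)=\max_{R(X_Q)}\frac{z_j}{\alpha_j}.$$

We repeatedly use the following observation, which we call *sampling*. If $c_h,s_h\ge0$ and $\sum_hc_h\ge1$, then $\sum_hc_hs_h\ge\mathbb E\,s_h$, where $h$ is drawn with probability proportional to $c_h$.

**Lemma 3.** *Fix $Q$ and a moving node $j>m$. There is a random pair $(j',j'')$ of moving neurons, whose distribution does not depend on $x$, such that*

$$s_j(x)\ge\mathbb E\min\{s_{j'}(x),s_{j''}(x)\}\qquad\text{for all }x\in X_Q .$$

*In every outcome, either $j'=j''$ is an input, or both neurons have depth at most $d(j)-2$.*

*Proof.* Since $j$ is moving, $z_j=\hat z_j$ on $R(X_Q)$. Let $i_0$ be the last neuron of depth less than $d(j)$. The affine function $E_j(Q)-\hat z_j/\alpha_j$ has rate one and has minimum zero over $R_{i_0}$. By LP duality, it is a nonnegative combination $\sum_e\lambda_ee$ of constraints $e\ge0$ describing $R_{i_0}$.

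Writing $\rho_e$ for the rate of $e$, we get $\sum_e\lambda_e\rho_e=1$. Discard the terms with $\rho_e\le0$ and sample. This gives a random constraint of positive rate with

$$s_j(x)\ge\mathbb E\,[\,e(z(x))/\rho_e\,].$$

It remains to bound $e(z(x))/\rho_e$ for each such constraint.

We first identify these constraints. The bounds $L\le z_{1:i-1}\le U$ are implied by $R_{i-1}$, so we leave them out of the description. Noncritical neurons contribute constraints of rate zero. For a critical neuron $i$, every constraint involving only $\hat z_i$ and $z_i$ has rate zero. To apply Fact 1, absorb any predecessor with $L_h=U_h$ into the bias. Such a predecessor is constant on $[t-\epsilon,t]^m$, so it has $\alpha_h=0$. Hence a constraint of positive rate is either an upper bound on an input or an inequality (1) of a critical neuron.

If $e$ is the upper bound on input $h$, then $e/\rho_e=s_h$, and we take $j'=j''=h$.

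Otherwise, $e=\sum_h\theta_hw_h(z_h-\breve L_h)-z_i$ for a critical neuron $i$ with $d(i)<d(j)$. Since $\alpha_i=0$ and $\sum_hw_h\alpha_h=0$,

$$\rho_e=-\sum_h\theta_hw_h\alpha_h=\sum_h(1-\theta_h)w_h\alpha_h. \tag{6}$$

At $z=z(x)$ we have $z_i=\max\{0,\hat z_i\}$. The equation in (1) then gives

$$e=\min\Big\{\sum_h\theta_hw_h(z_h-\breve L_h),\ \ \sum_h(1-\theta_h)w_h(\breve U_h-z_h)\Big\}, \tag{7}$$

and every summand is nonnegative. Checking the two possible signs of $w_h$ shows that

$$w_h(z_h-\breve L_h)=|w_h\alpha_h|\,s_h(x)\ \text{ if }w_h\alpha_h<0,\qquad w_h(\breve U_h-z_h)=|w_h\alpha_h|\,s_h(x)\ \text{ if }w_h\alpha_h>0 .$$

Keep only the terms with $w_h\alpha_h<0$ in the first sum of (7), and only those with $w_h\alpha_h>0$ in the second. By (6), the coefficients of the slacks in each sum total at least $\rho_e$. Sampling $j'$ from the first sum and $j''$ from the second gives

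$$e(z(x))/\rho_e\ \ge\ \min\{\mathbb E\,s_{j'}(x),\mathbb E\,s_{j''}(x)\}\ \ge\ \mathbb E\min\{s_{j'}(x),s_{j''}(x)\}.$$

Both neurons feed $i$, so their depths are at most $d(j)-2$. ∎

### C.2 Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Sort the inputs as $x_{(1)}\ge\dots\ge x_{(m)}$ with Batcher's network [4], which has $O(m\log^2m)$ comparators and depth $O(\log^2m)$. Let $P^h$ indicate the first $h$ coordinates in this order, and let $\Gamma_h=x_{(h)}-x_{(h+1)}$. The value $f_\varphi(x)$ is $x_{(h)}$ for the least $h$ with $\varphi(P^h)=1$. Therefore

$$f_\varphi(x)=x_{(m)}+\sum_{h<m}\Gamma_h\,\varphi(P^h).$$

For each $h$ and $j$, we have $\Gamma_hP^h_j=\min\{\sigma(x_j-x_{(h+1)}),\Gamma_h\}$. Run the circuit on these $m$ values, with min for AND, max for OR, and $v\mapsto\Gamma_h-v$ for NOT. The result is $\Gamma_h\varphi(P^h)$. Each operation takes a constant number of neurons. ∎

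*Proof of Theorem 2.* For the upper bound, replace AND and OR by min and max in an optimal monotone circuit. Thresholding commutes with these gates, so the result computes $f_\varphi$. Its interval evaluation on a box $[l,u]$ is $[f_\varphi(l),f_\varphi(u)]$, which is the true range. Now apply Lemma 1 with the inputs as leaves.

For the lower bound, let $P$ range over $\varphi^{-1}(1)$ and $Q$ over $\varphi^{-1}(0)$. Then

$$f_\varphi(x_P)=t=\max_{X_Q}f_\varphi. \tag{8}$$

For a moving node $j$, set $\kappa_j=\max_Pz_j(x_P)/\alpha_j$ and

$$\mathcal A_j=\{P : z_j(x_P)/\alpha_j=\kappa_j\},\qquad\mathcal B_j=\{Q : E_j(Q)=\kappa_j\}.$$

Every $x_P$ lies in every $X_Q$, so $z_j(x_P)/\alpha_j\le\kappa_j\le E_j(Q)$. Hence the slack $s_j(x_P)$ for $X_Q$ vanishes if and only if $(P,Q)\in\mathcal A_j\times\mathcal B_j$.

By induction on depth, we build for each moving $j$ with $\mathcal B_j\ne\emptyset$ a monotone circuit $M_j$ that equals $1$ on $\mathcal A_j$ and $0$ on $\mathcal B_j$. For an input, $\kappa_j=t$ because $\varphi(\mathbf 1)=1$. So $\mathcal A_j=\{P:P_j=1\}$ and $\mathcal B_j=\{Q:Q_j=0\}$, and $M_j$ is the $j$-th variable.

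Let $j>m$. For each $Q\in\mathcal B_j$, fix a pair $(j',j'')$ of positive probability in Lemma 3, and define

$$T_{j,Q}=\bigvee\{M_h : h\in\{j',j''\},\ Q\in\mathcal B_h\},\qquad M_j=\bigwedge_{Q\in\mathcal B_j}T_{j,Q}.$$

If $P\in\mathcal A_j$, then $s_j(x_P)=0$ for $X_Q$. Lemma 3 gives $h\in\{j',j''\}$ with $(P,Q)\in\mathcal A_h\times\mathcal B_h$. So the clause $T_{j,Q}$ is nonempty and equals $1$ at $P$. It equals $0$ at $Q$ by induction. Thus $M_j$ has the required values.

There are at most $N(N+1)/2$ distinct clauses, and together they use at most $N(N-1)/2$ OR gates. After duplicates are removed, each of the at most $N$ nodes $j>m$ uses fewer than $N(N+1)/2$ AND gates. The total is at most $N^3$.

Finally, if every $\operatorname{gap}(X_Q)$ is zero, then (8) shows that the output slack vanishes for all $(P,Q)$. So $M_{N+1}$ computes $\varphi$, and $\operatorname{mon}(\varphi)\le N^3$. ∎

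### C.3 Proof of Theorem 3

Take $Q=\mathbf 0$, so that $X_Q=[t-2\epsilon,t]^m$. We claim that each moving node $j$ has a random set $S$ of at most $2^{\lfloor d(j)/2\rfloor}$ inputs with

$$s_j(x)\ge\mathbb E\min_{h\in S}(t-x_h)\qquad\text{for all }x\in X_Q .$$

For an input, take $S=\{j\}$. Otherwise, draw $(j',j'')$ from Lemma 3 and take the union of their sets. The claim follows by induction, since a minimum of expectations is at least the expectation of the minimum.

For the output, $|S|\le2^{\lceil D/2\rceil}$. So some input $h$ lies in $S$ with probability at most $2^{\lceil D/2\rceil}/m$. Let $x$ have $x_h=t$ and all other coordinates equal to $t-2\epsilon$. Then $x$ maximizes $f$ on $X_Q$, and

$$\operatorname{gap}(X_Q)=s_{N+1}(x)\ \ge\ 2\epsilon\Pr[h\notin S]\ \ge\ 2\epsilon\big(1-2^{\lceil D/2\rceil}/m\big).$$

Exactness therefore requires $\lceil D/2\rceil\ge\lceil\log_2m\rceil$, that is, $D\ge2\lceil\log_2m\rceil-1$.

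Conversely, apply (3) to a balanced tree of max gates, and use the affine expression $\mu$ of the root as the output. This network has depth $2\lceil\log_2m\rceil-1$ and is exact by Lemma 1. ∎

### C.4 Proof of Theorem 4

We keep the setting of Appendix C.1, and use the polytopes $K_d$ for $X_Q$. They are contained in the corresponding projections of $R(X_Q)$, so noncritical neurons still have constant sign. For a group $G$, let the *pattern* $\pi_G(x)$ record which critical neurons of $G$ have $\hat z_i(x)\ge0$.

**Lemma 4.** *Let $d\ge1$, and let $s$ be an affine function of rate one that is nonnegative on $K_d$. There is a random choice, not depending on $x$, of a group $G$ as in (2) and of affine functions $s_\pi$, one for each pattern occurring on $X_Q$, such that each $s_\pi$ has rate one, is nonnegative on $K_{d-1}$, and*

$$s(z(x))\ge\mathbb E\,s_{\pi_G(x)}(z(x))\qquad\text{for all }x\in X_Q .$$

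*Proof.* By Farkas' lemma, $s$ is a nonnegative constant plus a nonnegative combination of constraints of the hulls (2). Sampling as in Lemma 3 gives a random constraint $e\ge0$, scaled to have rate one, with $s(z(x))\ge\mathbb E\,e(z(x))$. Let $G$ be the group whose hull it comes from.

Fix a pattern $\pi$. In $e$, replace each $z_i$ with $i\in G$ by $\hat z_i$ or $0$, according to $\pi$ or to the neuron's constant sign. This preserves the rate. The resulting function $e_\pi$ is nonnegative on the nonempty part of $K_{d-1}$ where the critical neurons of $G$ satisfy the sign constraints $\pm\hat z_i\ge0$ of $\pi$.

By LP duality, there are multipliers $\nu_i\ge0$ such that $s_\pi=e_\pi-\sum_i\nu_i(\pm\hat z_i)$ is nonnegative on all of $K_{d-1}$. The subtracted terms have rate zero, so $s_\pi$ has rate one. If $x$ has pattern $\pi$, then $e(z(x))=e_\pi(z(x))\ge s_\pi(z(x))$. ∎

*Proof of Theorem 4.* The matching function has randomized circuits of polynomial size and polylogarithmic depth [14]. Amplifying and fixing the random bits gives deterministic circuits of this kind. Proposition 2 then gives the first claim.

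For the lower bound, suppose Alice holds $P\in\varphi^{-1}(1)$ and Bob holds $Q\in\varphi^{-1}(0)$. They seek a coordinate $j$ with $P_j=1$ and $Q_j=0$.

Bob starts with the function $s=\max_{K_D}y-y$ for $X_Q$. It has rate one, and (8) gives $s(z(x_P))=\operatorname{gap}_k(X_Q)\le\epsilon/2$. For $d=D,\dots,1$, the players proceed as follows.

1. Bob samples as in Lemma 4 and sends $G$.
2. Alice replies with $\pi=\pi_G(x_P)$.
3. Bob replaces $s$ by $s_\pi$.

The expectation of $s(z(x_P))$ never increases. At the end, $s$ has rate one and is nonnegative on $X_Q$. The only constraints of $X_Q$ with positive rate are its upper bounds. One more use of Farkas' lemma and sampling gives Bob a coordinate $j$ with

$$\mathbb E\,[\,\epsilon(Q_j+1-P_j)\,]\le\epsilon/2 .$$

So $j$ is a correct answer with probability at least $1/2$. Bob announces it and the players check it. They use $O(kD\log N)$ bits in total.

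We finish with a version of the reduction in [16]. By [9], deciding whether $a,b\in\{0,1\}^{n-1}$ share a one requires $\Omega(n)$ bits, even with public randomness and error $1/3$. Split the vertices into $n$ triples $\{u_i,v_i,w_i\}$.

- For $i<n$, Alice takes the edge $v_iw_i$ if $a_i=1$, and $u_iw_i$ otherwise. She also takes the *planted* edge $v_nw_n$. Her graph $P$ is this matching.
- For $i<n$, Bob marks $u_i$ if $b_i=1$, and $w_i$ otherwise. His graph $Q$ consists of all edges that touch a marked vertex. Only $n-1$ vertices are marked, so $\varphi(Q)=0$.

The correct answers are the planted edge and Alice's edges in the triples with $a_i=b_i=1$. The players relabel the vertices by a public uniformly random permutation and run the protocol. They report an intersection if it returns a correct edge other than the planted one.

This never happens for disjoint $a$ and $b$. Otherwise, there is a second correct edge, and exchanging it with the planted edge preserves both $P$ and $Q$. The two edges are therefore returned with equal probability, so an intersection is reported with probability at least $1/4$. Four repetitions bring the error below $1/3$. Hence $kD\log N=\Omega(n)$. ∎
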